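\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Exactness of a Convex Energy-efficient Train Control Model:\\ A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Lu, Feng and Wu that a convex relaxation of the energy-efficient train control (EETC) model is exact. The theorem is false as stated, so we prove corrected versions. We first recall the two models. We then show in a few lines that the relaxation of the reciprocal speed is exact wherever the braking power limit is inactive. It follows that no optimal solution meets the terminal assumption of the original theorem unless that limit is active. Next, we replace this assumption by conditions that can be met and prove that both relaxations are exact, with all speed, force and power limits retained. This covers every feasible journey time on a line without steep gradients. The proofs use only explicit linear variations. Finally, we solve by hand a case with a steep gradient that satisfies both original assumptions and in which the two optimal values differ.
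\end{abstract}

\section{Introduction}
Energy-efficient train control (EETC) asks for the speed profile that takes a train over a given line in a given time with the least energy. Two families of methods are in use. Indirect methods derive the profile from Pontryagin's principle. The special role of steep gradients and the trade-off between energy and journey time, both of which appear below, are familiar from that theory \cite{Albrecht,CostTime}. Direct methods discretize the line and pass the result to a solver. Convex formulations of this kind are developed in \cite{Yazhemsky,Jibrin,Feng,Xiao}. They relax physical equalities to inequalities, so one must know whether the equalities return at the optimum.

Such exactness results exist for several related models. Moehle \cite{Moehle} treats a vehicle with unlimited brakes. Heuts and Donkers \cite{Heuts} use duality for networks of energy converters, and Ardizzoni et al.\ \cite{Ardizzoni} treat a weighted sum of time and energy. The model of Feng, Wu and Lu \cite{Feng} combines a fixed journey time, a drag term linear in speed, and limits on both traction and braking power. The only exactness argument we know for it is that of Lu, Feng and Wu \cite[Theorem 1]{Lu}. It propagates nonlinear variations along the whole journey and balances them by two applications of the intermediate value theorem.

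That theorem cannot be proved in its stated generality, because it is false. Our Theorem \ref{the:short} settles the claim under the assumptions of \cite{Lu} in two paragraphs, and shows that it holds only vacuously. Theorem \ref{the:main} obtains the intended conclusion in full under different hypotheses. From \cite{Lu} we keep the method of contradiction by small variations and the idea of collecting the saving on the first segment. The observation that drag losses push the relaxed speed down appears in \cite{Jibrin}. No result of these papers is used in our proofs.

Section \ref{sec:models} gives the non-convex ``\textbf{Model A}'' and the relaxed ``\textbf{Model B}''. Section \ref{sec:proof} contains the proofs, Section \ref{sec:example} the counterexamples, and Section \ref{sec:conclusion} the conclusions.

\section{Two EETC Models}
\label{sec:models}

\subsection{The non-convex EETC model}
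A train of mass $M$ starts from $v_0=0$ and covers $N$ segments of length $\Delta d$ in time $T$. Segment $i$ has speed $v_i$, speed limit $V_i$ and altitude gain $\Delta H_i$. The Davis coefficients $A,B,C$, the force limit $F_{\max}$ and the traction and braking power limits $P_t,P_b$ are positive. The efficiencies $\eta_t,\eta_b$ lie in $(0,1]$. Put
\[
m=\frac{M}{2\Delta d},\qquad R_i=A+\frac{Mg\Delta H_i}{\Delta d},\qquad V=\max_i V_i,\qquad \phi(F)=\max\{F/\eta_t,\ \eta_bF\}.
\]
The function $\phi$ has slope $\eta_b$ for $F<0$ and slope $1/\eta_t\geq\eta_b$ for $F>0$. The energy variable $E_i$ of \cite{Lu} equals $\Delta d\,\phi(F_i)$ at any optimum, where $F_i$ is the effort, so we eliminate it. Model A minimizes
\begin{equation}
\label{for:obj}
f=\Delta d\sum_{i=1}^N\phi(F_i),\qquad F_i=m(v_i^2-v_{i-1}^2)+Bv_i+Cv_i^2+R_i,
\end{equation}
subject to
\[
0<v_i\leq V_i,\qquad \sum_{i=1}^N\frac{\Delta d}{v_i}=T,\qquad |F_i|\leq F_{\max},\qquad -\frac{P_b}{v_i}\leq F_i\leq\frac{P_t}{v_i}.
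\]

\subsection{The relaxed EETC model}
Model B has variables $x_i=(\alpha_i,v_i,\beta_i)$ with $v_i>0$, for $i=1,\dots,N$. It minimizes the same $f$, now with $\beta_0=0$ and
\begin{equation}
\label{for:effort}
F_i=m(\beta_i-\beta_{i-1})+Bv_i+C\beta_i+R_i,
\end{equation}
subject to
\begin{gather}
\alpha_i\geq 1/v_i,\label{for:alpha}\\
\beta_i\geq v_i^2,\label{for:beta}\\
\Delta d\sum_{i=1}^N\alpha_i=T,\label{for:time}\\
\beta_i\leq V_i^2,\qquad |F_i|\leq F_{\max},\qquad -P_b\alpha_i\leq F_i\leq P_t\alpha_i.\label{for:limits}
\end{gather}
We call segment $i$ \emph{exact} if both \eqref{for:alpha} and \eqref{for:beta} are equalities there. It is a \emph{traction} segment if $F_i>0$, and it is \emph{power-braking} if $F_i=-P_b\alpha_i$.

\subsection{Convexity of the relaxed model}
The functions $1/v$ and $v^2$ are convex for $v>0$, so \eqref{for:alpha} and \eqref{for:beta} define a convex set, the same for every $i$. The other constraints are affine and $f$ is convex. Hence the optimal value $J(T)$ of Model B is a convex function of $T$. The feasible set is compact, since $1/V\leq1/v_i\leq\alpha_i\leq T/\Delta d$ and $0<\beta_i\leq V^2$. Model A corresponds to a closed subset of it. Each model therefore attains its minimum whenever it is feasible.

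In \cite{Lu}, constraint \eqref{for:beta} is imposed for $i<N$ and assumed to hold strictly for $i=N$. A point with $\beta_N>v_N^2$ is optimal in that version if and only if it is optimal in ours, because local minima of convex programs are global.

\section{Proof of Exactness of Relaxations}
\label{sec:proof}
The claim of \cite{Lu} is that, under Assumptions \ref{assum:1} and \ref{assum:2} below, every optimal solution of Model B has equality in \eqref{for:alpha} for $i\leq N$ and in \eqref{for:beta} for $i<N$, and that the optimum of Model A is optimal for Model B. We prove the following two statements.

\begin{theorem}
\label{the:short}
Under Assumption \ref{assum:1}, every optimal solution of Model B satisfies:
\begin{itemize}
\item[(a)] $\alpha_kv_k=1$ on each segment $k$ that is not power-braking;
\item[(b)] $\beta_N=v_N^2$ if segment $N$ is not power-braking.
\end{itemize}
\end{theorem}

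\begin{theorem}
\label{the:main}
Let $\mathcal S$ be an optimal solution of Model B. Suppose that Assumptions \ref{assum:1} and \ref{assum:3} hold, together with at least one of the following conditions:
\begin{itemize}
\item[(i)] there is no steep descent: $R_i\geq0$ for all $i$;
\item[(ii)] $\mathcal S$ attains $\max_i\beta_i$ on a traction segment;
\item[(iii)] extra time saves enough energy: $J(T+\tau)\leq J(T)-\tau BV^2/\eta_t$ for some $\tau>0$.
\end{itemize}
Then every segment of $\mathcal S$ is exact, and every optimal solution of Model A is optimal for Model B.
\end{theorem}

The feasible points of Model A are those of Model B whose segments are all exact, and the objectives agree on them. If $\mathcal S$ is such a point, the two optimal values coincide. In Theorem \ref{the:main} it is thus enough to prove that all segments are exact.

The first two assumptions are those of \cite{Lu}. The third limits the gradients relative to the force and power available at speed $V$.

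\begin{assumption}
\label{assum:1}
$\beta_0=0$ and $\Delta H_1=0$. In particular, $F_1>0$ at every feasible point.
\end{assumption}

\begin{assumption}
\label{assum:2}
The optimal solution under consideration has $v_N^2<\beta_N$.
\end{assumption}

\begin{assumption}
\label{assum:3}
$-P_b/V\leq R_i\leq\min\{F_{\max},P_t/V\}-BV-CV^2$ for all $i$.
\end{assumption}

\begin{remark}
The argument of \cite{Lu} holds $F_i$ fixed in order to respect the power limits. However, it also lowers $\alpha_i$, which tightens those limits. This is why power-braking segments need separate treatment.
\end{remark}

We use the following conventions.
\begin{itemize}
\item A \emph{variation} replaces each $x_i$ by $x_i+\varepsilon\dot x_i$ for a small $\varepsilon>0$. A dot denotes the rate of change in $\varepsilon$, and components of $\dot x_i$ that are not listed are zero.
\item Only active constraints need checking. An active constraint \eqref{for:alpha} is preserved if
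\begin{equation}
\label{for:test}
v_i^2\dot\alpha_i+\dot v_i>0,
\end{equation}
since $\alpha_i-1/v_i$ then has positive derivative.
\end{itemize}

\subsection{Proof of exactness: Part 1}
This part proves Theorem \ref{the:short}.

(a) Suppose that $\alpha_kv_k>1$. If $F_k>0$, lower $v_k$ slightly. This is feasible, lowers $F_k$ and changes no other effort, which contradicts optimality. Otherwise $-P_b\alpha_k<F_k\leq0$, so $k\neq1$. Lower $\alpha_k$ and raise $\alpha_1$ by the same small amount. This is feasible and changes no effort. The new point is optimal and has $\alpha_1v_1>1$ and $F_1>0$, which we have just excluded.

(b) Suppose that $\beta_N>v_N^2$, and take
\begin{equation}
\label{for:terminal}
\dot v_N=m+C,\qquad \dot\beta_N=-B.
\end{equation}
This is feasible and changes no effort and no $\alpha_i$. The new point is optimal and has $\alpha_Nv_N>1$, contrary to (a).\qed

\begin{remark}
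This settles the claim of \cite{Lu} under its own assumptions. If segment $N$ is not power-braking, then (b) rules out Assumption \ref{assum:2}, and the claim holds vacuously. If some optimal solution does satisfy Assumption \ref{assum:2}, then \eqref{for:terminal} gives another that still satisfies it and has $\alpha_Nv_N>1$, so the claim fails. For this reason Theorem \ref{the:main} does not use Assumption \ref{assum:2}.
\end{remark}

\subsection{Proof of exactness: Part 2}
We turn to Theorem \ref{the:main}. This part shows that every segment that is not power-braking is exact. The idea is to move time from an inexact segment to a faster one.

\paragraph{Traction segments.}
Suppose that some traction segment is inexact, and let $k$ be the last one. By Theorem \ref{the:short}(a), $\alpha_kv_k=1$, so $v_k^2<\beta_k$. The variation $\dot\beta_k=-1$ gives $\dot F_k=-m-C$ and, if $k<N$, $\dot F_{k+1}=m$. It lowers $f$, because $\phi$ has its largest slope at $F_k$. It must therefore be infeasible, which means that $k<N$ and
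\[
F_{k+1}=\min\{F_{\max},P_t\alpha_{k+1}\}\geq\min\{F_{\max},P_t/V\}>0.
\]
Segment $k+1$ is then exact by the choice of $k$. Also $\beta_{k+1}\geq\beta_k$ by \eqref{for:effort} and Assumption \ref{assum:3}. Hence we can choose $c$ with $v_k^2<c<v_{k+1}^2$. Put $P=P_t$ if $F_k=P_t\alpha_k$ and $P=0$ otherwise, and take
\[
(\dot\alpha_k,\dot v_k)=(-1,c),\qquad(\dot\alpha_{k+1},\dot v_{k+1})=(1,-c),\qquad\dot\beta_k=-(P+Bc)/m.
\]
Both segments satisfy \eqref{for:test}, and \eqref{for:beta}, \eqref{for:time} and the speed limits are preserved. We have $\dot F_{k+1}=P$ and $\dot F_k=-P+C\dot\beta_k<-P$, so the power limits are preserved. So are the force limits, because $P=P_t$ implies $F_{k+1}\leq P_t\alpha_{k+1}<P_t\alpha_k=F_k\leq F_{\max}$. Both efforts are positive and their sum falls. Thus $f$ falls, a contradiction.

\paragraph{Coasting and braking segments.}
Suppose that $k$ is inexact and $-P_b\alpha_k<F_k\leq0$. Again $v_k^2<\beta_k$ by Theorem \ref{the:short}(a). Choose $v_k^2<c<c'<\beta_k$. The variation $(\dot\alpha_k,\dot v_k)=(-1,c)$ preserves every constraint except \eqref{for:time}. It shortens the journey by $s=\varepsilon\Delta d$ and raises $f$ by at most $sBc/\eta_t$.

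Under (ii), some traction segment $j$ has $\beta_j\geq\beta_k$. It is exact, so $v_j^2>c'$. Adding the variation $(\dot\alpha_j,\dot v_j)=(1,-c')$ restores \eqref{for:time}, is feasible by \eqref{for:test}, and saves $sBc'/\eta_t$. In total $f$ falls, a contradiction. Condition (i) implies (ii), since \eqref{for:effort} then gives $F_j>0$ wherever $\beta_j$ is largest. Under (iii), we use $c<V^2$ to obtain
\[
\frac{J(T)-J(T-s)}{s}>-\frac{BV^2}{\eta_t}\geq\frac{J(T+\tau)-J(T)}{\tau},
\]
which contradicts the convexity of $J$.

\subsection{Proof of exactness: Part 3}
This part is needed only if the braking power limit is reached. Suppose that an inexact segment exists, and let $k$ be the first one. By Part 2 it is power-braking. Let $j$ be the last segment before $k$ that is not power-braking; it exists because $F_1>0$. We show that braking slightly earlier saves energy.

Put
\[
p_i=P_b(\alpha_i-1/V)\geq0,\qquad q_i=p_i+Bv_i+C\beta_i>p_i,\qquad h_i=R_i+P_b/V\geq0,
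\]
where the last inequality is part of Assumption \ref{assum:3}. Then
\begin{equation}
\label{for:slack}
F_i+P_b\alpha_i=m(\beta_i-\beta_{i-1})+q_i+h_i.
\end{equation}
For $j\leq i<k$, segment $i+1$ is power-braking, so $m(\beta_i-\beta_{i+1})=q_{i+1}+h_{i+1}>0$. Since segment $i$ is exact, it follows that $v_i>v_{i+1}$ and $\alpha_i<\alpha_{i+1}$. Hence $\theta_i=p_i/q_i\in[0,1)$ increases from $i=j$ to $i=k$.

Starting from $y_{j-1}=1$, define positive numbers $t_i,y_i$ and a variation by
\begin{equation}
\label{for:shift}
y_{i-1}=t_i(q_i+h_{i+1}),\qquad y_i=t_i(q_{i+1}+h_{i+1}),\qquad \dot x_i=t_i(x_{i+1}-x_i)\qquad(j\leq i<k).
\end{equation}
Each $x_i$ moves towards $x_{i+1}$, so \eqref{for:alpha} and \eqref{for:beta} are preserved by convexity. Moreover $\dot\alpha_i>0$, $\dot v_i<0$, $m\dot\beta_i=-y_i$ and $\dot q_i=y_i-y_{i-1}$. By \eqref{for:slack}, the segments $j<i<k$ remain power-braking, with $\dot F_i=-P_b\dot\alpha_i<0$. By \eqref{for:effort}, $\dot F_j<0$ as well. These decreases are allowed, since $j$ is not power-braking and
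\[
F_i\geq-P_b\alpha_i>-P_b\alpha_k=F_k\geq-F_{\max}\qquad(j\leq i<k).
\]
To bound the delay $\sigma=\sum_{i=j}^{k-1}\dot\alpha_i$, note that \eqref{for:shift} gives
\[
\theta_{i+1}y_i-\theta_iy_{i-1}=t_i(p_{i+1}-p_i)+t_ih_{i+1}(\theta_{i+1}-\theta_i)\geq P_b\dot\alpha_i.
\]
Summing over $i$ yields $P_b\sigma\leq\theta_ky_{k-1}<y_{k-1}$.

We recover the delay on segment $k$ by setting $\dot\alpha_k=-\sigma$. If $\alpha_kv_k>1$, put $\dot v_k=0$. Otherwise $v_k^2<\beta_k$, and we put
\[
\dot v_k=-\sum_{i=j}^{k-1}\dot v_i=\sum_{i=j}^{k-1}v_iv_{i+1}\dot\alpha_i>v_k^2\sigma,
\]
so that \eqref{for:test} holds. In both cases $\dot F_k=y_{k-1}+B\dot v_k>P_b\sigma$. The braking limits on segment $k$ are therefore preserved, and the whole variation is feasible.

The only effort that rises is $F_k<0$, where $\phi$ has its smallest slope $\eta_b$. The kinetic terms of \eqref{for:effort} cancel in the sum, because $\dot\beta_{j-1}=\dot\beta_k=0$. Hence
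\[
\frac{\dot f}{\eta_b\Delta d}\leq\sum_{i=j}^k\dot F_i=B\sum_{i=j}^k\dot v_i+C\sum_{i=j}^{k-1}\dot\beta_i<0.
\]
This contradiction completes the proof of Theorem \ref{the:main}.\qed

\section{Counterexamples on a case with a steep gradient}
\label{sec:example}
Table \ref{tab:para} lists two instances, with numbers chosen for hand calculation. Both satisfy Assumption \ref{assum:1}, since $R_1=A$. With 1\,km and 200\,s as units, the speed limit is 54\,km/h and the two descents are about 2.8\% and 6.9\%.

\begin{table}[ht]
\centering
\caption{The two instances. In both, $\Delta d=1$, $M=2$, $A=C=1$, $B=4$, $\eta_t=8/9$, $\eta_b=1/4$, $V_i=3$, $F_{\max}=100$ and $P_t=400$. The last two rows show that Model A is feasible.}
\label{tab:para}
\medskip
\begin{tabular}{lcc}
\toprule
 & Case I & Case II\\
\midrule
$N$ & $3$ & $4$\\
$T$ & $5/2$ & $7/2$\\
$P_b$ & $400$ & $32$\\
$(R_i)$ & $(1,-21,1)$ & $(1,-21,1,-53)$\\
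\midrule
Feasible speeds for Model A & $(1,2,1)$ & $(2,2,2,1/2)$\\
Their efforts & $(7,-6,3)$ & $(17,-9,13,-109/2)$\\
\bottomrule
\end{tabular}
\end{table}

In both cases $F_i=2\beta_i-\beta_{i-1}+4v_i+R_i$. The variable $\beta_2$ cancels from $\frac98F_1+\frac12F_2+F_3$, so every feasible point of Model B satisfies
\begin{align}
\sum_{i=1}^3\bigl(\phi(F_i)+8\alpha_i\bigr)
&\geq\tfrac98F_1+\tfrac12F_2+F_3+8(\alpha_1+\alpha_2+\alpha_3)\nonumber\\
&\geq\Bigl(\tfrac74v_1^2+\tfrac92v_1+\frac8{v_1}\Bigr)+\Bigl(2v_2+\frac8{v_2}\Bigr)+\Bigl(2v_3^2+4v_3+\frac8{v_3}\Bigr)-\frac{67}8\geq\frac{223}8.
\label{for:bound}
\end{align}
The last step holds because the three brackets are strictly convex, with zero derivative at $v_1=1$, $v_2=2$ and $v_3=1$. Equality in the first step requires $F_2=F_3=0$. Thus equality holds throughout precisely when
\begin{equation}
\label{for:point}
x_1=(1,1,1),\qquad x_2=(\tfrac12,2,7),\qquad x_3=(1,1,1).
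\end{equation}
The efforts are then $(7,0,0)$. Segment 2 is inexact, since $\beta_2=7>4=v_2^2$.

In Case I, \eqref{for:bound} reads $f+8T\geq223/8$, and \eqref{for:point} is feasible. It is therefore the unique optimal solution of Model B. Since Model A attains its minimum, that minimum is strictly larger. Assumption \ref{assum:3} holds here and no power limit can be active. So conditions (i)--(iii) cannot be deleted from Theorem \ref{the:main}, and the claim of \cite{Lu} is not repaired by dropping Assumption \ref{assum:2} and the power limits.

In Case II, the braking power limit gives $\phi(F_4)\geq F_4/4\geq-8\alpha_4$, so again $f+8T\geq223/8$. Equality is attained by \eqref{for:point} together with $x_4=(1,2,7)$, for which $F_4=-32$. This optimal solution satisfies Assumptions \ref{assum:1} and \ref{assum:2}. Yet every optimal solution satisfies \eqref{for:point} and is inexact on segment 2. Hence no optimal solution of Model A is optimal for Model B, and \cite[Theorem 1]{Lu} fails. The bound does not use \eqref{for:beta} for $i=4$, so this also applies to Model B exactly as printed in \cite{Lu}.

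For comparison, consider the train of \cite[Table 1]{Lu} with a top speed limit of $V=100$\,km/h. Assumption \ref{assum:3} then holds for all gradients up to 5.5\% in either direction. Condition (iii) holds as soon as one more second of journey time lowers $J$ by 63\,kJ, which is less than 0.02\,kWh.

\section{Conclusions}
\label{sec:conclusion}
The exactness theorem of \cite{Lu} fails as stated, and a two-paragraph argument shows that under its own assumptions it can hold only vacuously. Its intended conclusion is true under Assumptions \ref{assum:1} and \ref{assum:3} if the line has no steep descent, if the top speed is reached under traction, or if extra journey time saves enough energy. The proof needs no multipliers and no intermediate value argument. Except on a run of power-braking segments, each variation involves at most two segments. The conditions are sufficient, and we do not claim that they are necessary.

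\end{document}
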